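\documentclass[1p]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\def\bE{\mathbb{E}}\def\bP{\mathbb{P}}\def\bR{\mathbb{R}}\def\bI{\mathbb{I}}
\def\Fb{\overline F}\def\Gb{\overline G}\def\Hb{\overline H}\def\Fs{\overline{F^*}}
\def\gh{\widehat\gamma_n}\def\gt{\widetilde\gamma}\def\st{\widetilde\sigma}\def\tht{{\widetilde\theta}}
\def\eps{\varepsilon_n}\def\OP{O_{\bP}}\def\oP{o_{\bP}}
\def\cvl{\stackrel{\cal L}{\longrightarrow}}

\begin{document}
\begin{frontmatter}
\title{Lynden-Bell integral estimation of a real extreme value index from randomly truncated data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We estimate the extreme value index and extreme quantiles of a distribution observed under random right truncation. The asymptotic normality theorem of Worms and Worms, like its later versions, requires two heavy tails, the truncating one being the heavier. We construct a single estimator which is asymptotically normal, at the same rate, for every real index, provided the probability of escaping truncation stays away from zero in the tail. When this probability has a limit, the bias and the variance are explicit, and the variance is the efficiency bound of the generalized Pareto model. A closed-form estimator attains the rate under any truncation which leaves the tail identifiable.
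\end{abstract}
\end{frontmatter}

\section{Introduction}

A variable $X$ is randomly right-truncated by an independent variable $Y$ when the pair $(X,Y)$ is recorded only if $X\le Y$. Large values of $X$ are then under-represented, and the classical estimators of its extreme value index $\gamma_1$ are in general inconsistent.

Gardes and Stupfler \cite{GS} first studied this problem, for heavy-tailed $X$ and $Y$ with indices $\gamma_1,\gamma_2>0$, by combining two Hill estimators (see also \cite{BMN15}). Worms and Worms \cite{WW} wrote the Hill estimator as an integral with respect to the Lynden-Bell estimator \cite{LB}. They proved its asymptotic normality at rate $(n\bP(X>t_n)\bP(Y>t_n))^{1/2}$, for a deterministic threshold $t_n$, under the condition
\begin{equation}\label{old}
0<\gamma_1<\gamma_2 .
\end{equation}
Their variance explodes as $\gamma_1$ approaches $\gamma_2$, and they left open the extension of the approach beyond positive indices. Random thresholds were treated in \cite{BMN16,HNMB} and kernel versions in \cite{BMNk}, still under (\ref{old}). Bias-reduced, robust and semiparametric estimators followed \cite{HNB,ZBY,MNB}, all for heavy tails.

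A real index has been dealt with under random censoring \cite{EFG}, and light tails truncated at one non-random point are considered in \cite{BFR}. Generalized Pareto (GP) likelihoods corrected for truncation are also used as parametric models in longevity studies \cite{RZ}. Under random truncation, however, we know of no limit theorem covering the Gumbel or the Weibull domain of attraction.

Here both inequalities in (\ref{old}) are removed, and the tail of $Y$ need not be regularly varying. This requires a new estimator, since a Hill-type statistic cannot estimate a negative index. We only use the shape of the Lynden-Bell estimator between two thresholds, and never the mass it gives to the far tail, which is poorly estimated under strong truncation. The construction borrows two general ideas: Stein's method of moments with test functions vanishing at the boundary \cite{Stein}, and Le Cam's one-step correction (see \cite{vdV}).

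Section 2 defines the estimators and states the results. Section 3 gives examples and a comparison with \cite{WW}, and Section 4 concludes. The proofs are in Section 5. The Appendix contains two published results and three technical lemmas.

\section{Framework and statement of the results}

\subsection{Notations and definition of the estimators}

Let $X$ have a continuous distribution function $F$, with $\Fb=1-F$ and right endpoint $x_F\le\infty$. Let $Y$ be independent of $X$, with distribution $G$, and put $\Gb(x)=\bP(Y\ge x)$ and $\Hb=\Fb\,\Gb$. We always assume that $\Gb(x)>0$ for $x<x_F$, since otherwise the tail of $F$ is never observed. The data are $n$ independent pairs $(X_i^*,Y_i^*)$ distributed as $(X,Y)$ given $X\le Y$. With $p=\bP(X\le Y)$, and $F^*$ the distribution function of $X_1^*$, we have
\[
dF^*=p^{-1}\Gb\,dF,\qquad C(x):=\bP(X_1^*\le x\le Y_1^*)=p^{-1}F(x)\Gb(x).
\]
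The order statistics are $X^*_{1,n}\le\dots\le X^*_{n,n}$. For $x\le t'$, the Lynden-Bell estimator of $F(x)/F(t')$ is
\[
F_n(x|t')=\prod_{x<X_i^*\le t'}\Big(1-\frac1{nC_n(X_i^*)}\Big),\qquad C_n(x)=\frac1n\sum_{i=1}^n\bI_{X_i^*\le x\le Y_i^*}.
\]
We write $\nu(f)=\int f\,d\nu$ and $h_\xi(x)=(x^\xi-1)/\xi$. All formulas are extended by continuity when the index is zero.

\medskip\noindent\emph{A closed-form estimator.}
Given $t<t'$, restrict $dF_n(\cdot|t')$ to $(t,t']$, normalize it, and let $\pi_n$ be its image by $z=(x-t)/(t'-t)$. With $\Phi_j(z)=z^j(1-z)$, consider the linear system in $(\tau,\xi)$
\begin{equation}\label{system}
\tau\,\pi_n(\Phi_j')+\xi\,\pi_n(z\Phi_j')=\pi_n(\Phi_j),\qquad j=1,2,
\end{equation}
whose coefficients are Lynden-Bell integrals. Let $D_n$ be its determinant and $\widehat v_n=nC_n(t')(1-F_n(t|t'))$. We set
\[
(\gt,\st)=\begin{cases}(\xi,\ \tau(t'-t)),\ \text{with $(\tau,\xi)$ solving (\ref{system}),}&\text{if }|D_n|>\widehat v_n^{\,-1/4},\\
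(-1,\ X^*_{n,n}-t)&\text{otherwise.}\end{cases}
\]
The second line is needed because a GP density of index $-1$ is flat, so that its shape says nothing about its scale.

\medskip\noindent\emph{The main estimator.}
Let $k=k_n$ be an integer, $k'=\lfloor k/\log k\rfloor$, and
\[
T=X^*_{n-k,n},\qquad T'=X^*_{n-\lfloor k/2\rfloor,n},\qquad T''=X^*_{n-k',n}.
\]
Except in Theorem \ref{T4}, $\tht=(\gt,\st)$ is computed with $(t,t')=(T,T')$. For $\theta=(\xi,\sigma)$, put
\[
\Lambda_\theta(x)=\frac1\xi\log\Big(1+\xi\,\frac{x-T}\sigma\Big),\qquad \ell_\theta=-(1+\xi)\Lambda_\theta .
\]
Thus $\ell_\theta$ is the GP log-density up to a constant. Its derivatives with respect to $\log\sigma$ and $\xi$ are
\[
\chi_\theta(x)=\frac{(1+\xi)(x-T)}{\sigma+\xi(x-T)},\qquad \varphi_\theta=\frac{\Lambda_\theta-\chi_\theta}{\xi}.
\]
Let $\widehat\nu_n$ be the probability on $(T,T'']$ with Lebesgue density proportional to
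\[
e^{\ell_\tht(x)}\,C_n(x)/F_n(x|T'').
\]
Let $\widehat\psi_n$ be $\varphi_\tht$ minus its orthogonal projection on ${\rm span}(1,\chi_\tht)$ in $L^2(\widehat\nu_n)$, and let $\widehat I_n=\widehat\nu_n(\widehat\psi_n^2)$. Our estimator, which depends on $k$ alone, is
\begin{equation}\label{defgam}
\gh=\gt+\frac1{(k-k')\widehat I_n}\sum_{T<X_i^*\le T''}\widehat\psi_n(X_i^*).
\end{equation}
The quantile $x_{p_n}=F^{\leftarrow}(1-p_n)$ is estimated by
\[
\widehat x_{p_n}=T+\st\,h_{\gh}(\widetilde q/p_n),\quad\text{where}\quad
\frac{\widetilde q}{1-\widetilde q}=\frac{1-F_n(T|T')}{F_n(T|T')\,(1-e^{-\Lambda_\tht(T')})}.
\]
An estimator which is undefined is set to $0$. The proofs show that the probability of this event tends to $0$.

\subsection{Assumptions and results}

Let $U(t)=F^{\leftarrow}(1-1/t)$. We assume the usual second order condition \cite[Section 2.3]{dHF}: for some $\gamma_1\in\bR$, $\rho\le0$, a positive function $a$ and a function $A\to0$ of constant sign,
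\begin{equation}\label{SO}
\lim_{t\to\infty}\frac1{A(t)}\Big(\frac{U(tx)-U(t)}{a(t)}-h_{\gamma_1}(x)\Big)=\int_1^xs^{\gamma_1-1}h_\rho(s)\,ds\qquad(x>0).
\end{equation}
By convention, (\ref{SO}) includes distributions whose tail is exactly GP, with $A\equiv0$.

The strength of truncation is measured by
\[
\alpha(t)=\bP(X\le Y\mid X\ge t,\,Y\ge t)=p\,\Fs(t)/\Hb(t).
\]
We use the first of the following conditions, and the second to get explicit constants:
\begin{align}
&\liminf_{t\uparrow x_F}\alpha(t)>0,\label{T}\\
&\lim_{t\uparrow x_F}\alpha(t)=1/\mu\quad\text{for some }\mu\in[1,\infty).\label{Tlim}
\end{align}
For two heavy tails, (\ref{Tlim}) holds with $\mu=1+\gamma_1/\gamma_2$, and (\ref{old}) means $\mu<2$.

Let $t_n$ solve $n\Fs(t_n)=k$, and put $q_n=\Fb(t_n)$ and $A_n=A(1/q_n)$. Under (\ref{T}), $\sqrt k$ has the order of $(n\Hb(t_n))^{1/2}$, which is the rate of \cite{WW}. We assume
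\begin{equation}\label{condk}
k\to\infty,\qquad k=O(n^{1-\epsilon})\ \text{for some }\epsilon>0,\qquad \sqrt k\,A_n\to\lambda\in\bR .
\end{equation}
Unless $A\equiv0$, the middle condition follows from the last one and $k/n\to0$, because $|A|$ is regularly varying and $q_n\ge pk/n$.

Under (\ref{Tlim}), we speak of the \emph{regular case} when $\gamma_1>-\mu/2$ and $\gamma_1\ne-1$. We put $\kappa=\mu+\gamma_1$ in the regular case, and $\kappa=-\gamma_1$ otherwise.

\begin{theo}\label{T1}
Let $\gamma_1\in\bR$, and assume (\ref{SO}), (\ref{T}) and (\ref{condk}). Then $\widehat I_n$ and $1/\widehat I_n$ are $\OP(1)$, and there is a bounded deterministic sequence $(m_n)$ such that
\[
(k\widehat I_n)^{1/2}\,(\gh-\gamma_1-m_nA_n)\cvl{\cal N}(0,1).
\]
If (\ref{Tlim}) holds, then $\sqrt k\,(\gh-\gamma_1)\cvl{\cal N}(\lambda m,s^2)$, where
\[
m=\frac{(1-\rho)\,\mu^2\kappa}{(\mu-\rho)^2(\kappa-\rho)}\qquad\text{and}\qquad s^2=\mu^2\kappa^2 .
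\]
\end{theo}

When $\lambda=0$, the first statement provides confidence intervals which require no knowledge of the domain of attraction or of the truncation strength. The next result extends the quantile theorem of \cite{WW} to the Gumbel domain and to strong truncation.

\begin{theo}\label{T2}
Assume (\ref{SO}), (\ref{Tlim}) and (\ref{condk}), with $\gamma_1\ge0$ and $\rho<0$. Suppose that $d_n=q_n/p_n\to\infty$ and $\log d_n=o(\sqrt k)$, and put $\omega_n=\int_1^{d_n}x^{\gamma_1-1}\log x\,dx$. Then
\[
\frac{\sqrt k\,(\widehat x_{p_n}-x_{p_n})}{a(1/q_n)\,\omega_n}\cvl{\cal N}(\lambda m,s^2).
\]
\end{theo}

To show that $s^2$ is optimal, we perturb the tail locally, as is customary for complete data (see \cite{D01}). Suppose that the tail of $F$ is exactly GP, and let $a_n$ be the scale of the excesses over $t_n$. For $u\in\bR^2$, define $F_{n,u}$ as follows. Its conditional law given $X\le t_n$ is that of $F$. Its excesses over $t_n$ are GP with index $\gamma_1+u_1/\sqrt k$ and scale $a_n(1+u_2/\sqrt k)$. Its mass above $t_n$ is such that $\bP(X_1^*>t_n)$ remains equal to $k/n$. Let ${\cal U}=\bR^2$ in the regular case. Otherwise let ${\cal U}=\{u:u_1=\gamma_1u_2\}$, which keeps the endpoint fixed.

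\begin{theo}\label{T3}
Assume that the tail of $F$ is exactly GP, and that (\ref{Tlim}) and (\ref{condk}) hold. Let $\gamma_n^*$ be an estimator, possibly depending on $G$, such that $\sqrt k(\gamma_n^*-\gamma_1)-u_1$ converges under $(F_{n,u},G)$ to the same law $\cal Q$ for all $u\in\cal U$. Then $\cal Q$ is the convolution of ${\cal N}(0,s^2)$ with a probability measure. The estimator $\gh$ has this property with ${\cal Q}={\cal N}(0,s^2)$.
\end{theo}

Condition (\ref{T}) fails when, for instance, a Pareto variable is truncated by a Gaussian one. The closed-form estimator covers such situations too.

\begin{theo}\label{T4}
Assume (\ref{SO}), with $\gamma_1\in\bR$ and $G$ arbitrary. Compute $\gt$ with deterministic thresholds $t_n<t_n'$ such that, with $q_n=\Fb(t_n)\to0$ and $A_n=A(1/q_n)$,
\[
\Fb(t_n')/q_n\to c_0\in(0,1),\qquad v_n=n\Hb(t_n')\to\infty,\qquad\sqrt{v_n}A_n=O(1).
\]
Then $\sqrt{v_n}(\gt-\gamma_1)=\OP(1)$. If moreover $\gamma_1\ne-1$ and
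\begin{equation}\label{Lind}
n\,\Gb(t_n')^2\int_{t_n}^{t_n'}dF/\Gb\to\infty,
\end{equation}
there are deterministic sequences $\gamma_n^\circ=\gamma_1+O(|A_n|)$ and $s_n=O(v_n^{-1/2})$ such that $(\gt-\gamma_n^\circ)/s_n\cvl{\cal N}(0,1)$.
\end{theo}

\section{Examples and asymptotic comparison}

By Karamata's theorem, (\ref{Tlim}) holds with $\mu=1+r$ if $\Gb/\Fb^{\,r}$ is a slowly varying function of $1/\Fb$, for some $r\ge0$. This gives the following values.
\begin{center}
\begin{tabular}{lcc}
\hline
Distributions of $X$ and $Y$&$\gamma_1$&$\mu$\\\hline
heavy-tailed, indices $\gamma_1,\gamma_2$&$\gamma_1$&$1+\gamma_1/\gamma_2$\\
gamma, rates $\beta_1,\beta_2$&$0$&$1+\beta_2/\beta_1$\\
normal or lognormal, parameters $\sigma_1^2,\sigma_2^2$&$0$&$1+\sigma_1^2/\sigma_2^2$\\
beta, second shape parameters $\beta_1,\beta_2$&$-1/\beta_1$&$1+\beta_2/\beta_1$\\
$x_F<\infty$ and $\bP(Y\ge x_F)>0$&$\le0$&$1$\\\hline
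\end{tabular}
\end{center}
Condition (\ref{old}) covers part of the first line only. For $\mu=1$ and $\gamma_1>-1/2$, $m$ and $s^2=(1+\gamma_1)^2$ are the constants of the maximum likelihood estimator for complete data \cite{DFH}; see \cite{D95} for complete data with any real index. Truncation thins out the observations near the endpoint, and thereby moves the classical boundary $-1/2$ to $-\mu/2$.

The estimator of \cite{WW} exploits the knowledge that $\gamma_1>0$, so under light truncation its variance can be smaller than $s^2$. The same knowledge can be built into (\ref{defgam}). Define $\gh^H$ like $\gh$, replacing $\st$ by $\gt T$, $\varphi_\tht$ by $\gt^{-2}\log(x/T)$, and $\chi_\tht$ by $0$.

\begin{cor}\label{C1}
Let $\gamma_1>0$ and $\Fb(x)=x^{-1/\gamma_1}l_F(x)$. Assume, as in \cite{WW}, that $(l_F(tx)/l_F(t)-1)/g(t)\to h_{\rho_1}(x)$ for $x>0$, with $\rho_1\le0$ and $g\to0$ positive. Under (\ref{Tlim}), and (\ref{condk}) with $A_n=g(t_n)$,
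\[
\sqrt k(\gh^H-\gamma_1)\cvl{\cal N}\Big(\lambda\,\frac{\gamma_1^2\mu^2(1-\gamma_1\rho_1)}{(\mu-\gamma_1\rho_1)^2},\ \gamma_1^2\mu^2\Big).
\]
\end{cor}

With $r=\gamma_1/\gamma_2<1$ and the normalization $\sqrt k$, the variance found in \cite{WW,BMN16,HNMB} equals
\[
\gamma_1^2\mu^2\,(1+r^2)(1-r^2)^{-3}.
\]
It always exceeds that of $\gh^H$, by a factor close to $3$ for $r=1/2$ and unbounded as $r\uparrow1$. In exchange, for the same $k$, the bias of $\gh^H$ is larger by a factor between $1$ and $\mu^2$.

\section{Conclusion}

The rate obtained in \cite{WW} is available in every domain of attraction and for every truncation strength. Under (\ref{Tlim}), one estimator reaches the efficiency bound for all real indices. This bound concerns the model in which the GP scale is unknown, and side information can lower it, as Corollary \ref{C1} shows.

Our results are asymptotic, and we have not studied finite sample behaviour. The variance $s^2$ is discontinuous at $\gamma_1=-1$ when $\mu>2$, and no uniformity near that point is claimed. When (\ref{T}) fails, efficiency and a data-driven choice of the two thresholds remain to be studied.

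\section{Proofs of the results}

From now on $\gamma=\gamma_1$. The letter $c$ denotes a positive constant which may vary, and $\lesssim$ an inequality up to such a constant. Statements on random quantities hold on events whose probability tends to $1$. We write $\eps$ for any quantity which is $\OP(k^{-\delta})$ for some $\delta>0$, uniformly in its argument if it is a function. In particular $\eps\log^ck=\eps$. Integration by parts is used in the form
\begin{equation}\label{ipp}
\Big|\int_Bf\,d\Gamma\Big|\lesssim\|f\|_V\sup_{B'\subset B}|\Gamma(B')|,
\end{equation}
where $B,B'$ are intervals, $\Gamma$ is a signed measure, and $\|f\|_V$ is the sum of the supremum norm and the total variation of $f$ on $B$.

\subsection{Proof of Theorem \ref{T1}}

Take $a_n$, $b_n$ and $K$ from Lemma \ref{known}. We identify points, functions and measures through the change of variable
\[
x=x_n(y)=b_n+a_nh_\gamma(e^y),\qquad\text{and put}\qquad S_n(y)=\Fb(x_n(y))/q_n .
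\]
Let $y_0,y_1,y_2$ correspond to $T,T',T''$. Put $\sigma_n=a_ne^{\gamma y_0}$ and $\theta_n=(\gamma,\sigma_n)$. Then $\Lambda_{\theta_n}=y-y_0$, $\chi_{\theta_n}=\chi(y-y_0)$ and $\varphi_{\theta_n}=\varphi(y-y_0)$, where
\[
\chi(y)=(1+\gamma)\frac{1-e^{-\gamma y}}\gamma,\qquad\varphi(y)=\frac{y-\chi(y)}\gamma .
\]
For $\gamma=0$ these functions are $y$ and $y^2/2-y$.

Fix $\alpha_0>0$ with $\alpha\ge\alpha_0$ near $x_F$. Let $t_n''$ solve $n\Fs(t_n'')=k'$, and put
\[
L_n=\log\frac{q_n}{\Fb(t_n'')},\qquad J_n=[-1,L_n+1],\qquad w_n(y)=\frac{nq_n}{pk}\,\Gb(x_n(y)).
\]
The function $w_n$ is non-increasing. Let $N_n$ be the measure on $J_n$ giving mass $1/k$ to each observation $X_i^*$. Its mean is $-w_n\,dS_n$, and we set
\[
\Gamma_n=N_n-w_n(y)e^{-y}dy .
\]
Finally, let $\nu_n$ be the probability on $[0,L_n]$ proportional to $w_ne^{-y}dy$. Let $\psi_n$ be $\varphi$ minus its projection on ${\rm span}(1,\chi)$ in $L^2(\nu_n)$, and
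\[
I_n=\nu_n(\psi_n^2),\qquad m_n=\nu_n\big(\psi_n(K-K')\big)/I_n .
\]
The five lemmas below hold under (\ref{SO}), (\ref{T}) and (\ref{condk}). They are proved in later subsections.

\begin{lem}\label{L1}
(a) $\alpha_0\log(k/k')\le L_n\le\log(k/k')$ and $q_n=\eps$.

(b) $e^{-y/\alpha_0}\lesssim w_n(y)\lesssim1$ on $J_n$, and $\int_0^{L_n}w_ne^{-y}dy\to1$. Under (\ref{Tlim}), $w_n(y)e^{-y}=\mu\exp\{-\mu y+o(1+|y|)\}$ uniformly on $J_n$.

(c) $y_0=\OP(k^{-1/2})$, $\bP(\alpha_0/2\le y_1\le1)\to1$ and $y_2=L_n+\eps$.

(d) $\sup|\Gamma_n(B)|=\OP(k^{-1/2})$, the supremum being over intervals $B\subset J_n$.
\end{lem}

\begin{lem}\label{L2}
If $\gamma\ne-1$, then $\gt-\gamma$ and $\log(\st/\sigma_n)$ are $\OP(k^{-1/2})$. If $\gamma=-1$, then $\bP(\gt=-1)\to1$ and $\log(\st/\sigma_n)=\eps$.
\end{lem}

\begin{lem}\label{L3}
The Gram matrix of $(1,\chi,\varphi)$ in $L^2(\nu_n)$, with $\chi$ omitted if $\gamma=-1$, has a bounded inverse. The coefficients of $\psi_n$ on these functions are bounded, and so are $I_n$, $1/I_n$ and $m_n$. Under (\ref{Tlim}), $I_n\to s^{-2}$ and $m_n\to m$.
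\end{lem}

\begin{lem}\label{L4}
We have $\widehat I_n=I_n+\eps$ and
\[
\gh-\gamma=\frac k{(k-k')\widehat I_n}\int_{(y_0,y_2]}\psi_n\,d\Gamma_n+k^{-1/2}\eps .
\]
\end{lem}

\begin{lem}\label{L5}
Let $Z_n=\sqrt k\int_{(0,L_n]}\psi_n\,d(N_n-\bE N_n)$. Then $Z_n/\sqrt{I_n}\cvl{\cal N}(0,1)$ and
\[
\sqrt k\int_{(y_0,y_2]}\psi_n\,d\Gamma_n=Z_n+\sqrt kA_nI_nm_n+\oP(1).
\]
\end{lem}

Since $k'/k\to0$, Lemmas \ref{L3}, \ref{L4} and \ref{L5} give
\begin{equation}\label{lin}
\sqrt k\,(\gh-\gamma-m_nA_n)=Z_n/I_n+\oP(1),
\end{equation}
and both statements of the theorem follow.

\subsection{Proof of Theorem \ref{T2}}

By (\ref{LBloc}) below and Lemmas \ref{L1}, \ref{L2} and \ref{expansion}, each of $\widetilde q/q_n-1$, $\st/a_n-1$ and $(T-b_n)/a_n$ is $\OP(k^{-1/2})$. Since $\rho<0$, the function $K$ is bounded on $[0,\infty)$, and Lemma \ref{known}(b) with $\delta<-\rho$ gives
\[
x_{p_n}=b_n+a_n\{h_\gamma(d_n)+O(k^{-1/2}d_n^\gamma)\}.
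\]
Next, $(\gh-\gamma)\log d_n=\oP(1)$. Hence $x^{\gh-\gamma}=1+(\gh-\gamma)(1+\oP(1))\log x$ uniformly on $[1,2d_n]$. As $h_\xi(d)=\int_1^dx^{\xi-1}dx$, we get
\[
h_{\gh}(\widetilde q/p_n)=h_\gamma(d_n)+(\gh-\gamma)\,\omega_n(1+\oP(1))+\OP(k^{-1/2}d_n^\gamma).
\]
For $\gamma\ge0$ we have $d_n^\gamma+h_\gamma(d_n)=o(\omega_n)$. Therefore
\[
\sqrt k\,(\widehat x_{p_n}-x_{p_n})/(a_n\omega_n)=\sqrt k(\gh-\gamma)+\oP(1),
\]
and we conclude by Theorem \ref{T1} and $a_n\sim a(1/q_n)$.

\subsection{Proof of Theorem \ref{T3}}

Here $b_n=t_n$ and $S_n(y)=e^{-y}$. The proof of Lemma \ref{L1}(b) therefore applies on all of $[0,\infty)$, where $w_ne^{-y}$ is a probability density. Put $\gamma^-=\max(-\gamma,0)$ in the regular case, and $\gamma^-=0$ otherwise. Choose $\beta$ and $\mu'$ with $2\gamma^-<1/\beta<\mu'<\mu$. Then $w_ne^{-y}\lesssim e^{-\mu'y}$.

Fix $u\in\cal U$ and let $z=h_\gamma(e^y)$. For $0\le r\le k^{-1/2}$ define
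\[
\Lambda^r(z)=\int_0^z\frac{dx}{1+\gamma x+r(u_2+u_1x)},\qquad f_r=\exp\{-(1+\gamma+ru_1)\Lambda^r\},
\]
with $f_r=0$ beyond the endpoint. Under $(F_{n,u},G)$, the density of $(X_1^*-t_n)/a_n$ given $X_1^*>t_n$ is proportional to $w_nf_{1/\sqrt k}$, where $w_n=nq_n\Gb(t_n+a_nz)/(pk)$ makes sense for all $z\ge0$. The derivative of $\log f_r$ at $r=0$ is $\zeta_u=u_1\varphi+u_2\chi$.

We have $|u_2+u_1z|/(1+\gamma z)\lesssim(1+y)e^{\gamma^-y}$; outside the regular case this ratio is constant. Since $\beta\gamma^-<1/2$, it follows that, uniformly in $r$ and $y\le\beta\log k$,
\[
\Lambda^r=y+o(1),\qquad f_r/f_0\to1,\qquad|\partial_r\log f_r|\lesssim(1+y)^2e^{\gamma^-y}.
\]
Beyond the point $z^*$ where $y=\beta\log k$, monotonicity of $w_n$ gives
\[
\int_{z^*}^\infty w_nf_r\,dz\lesssim w_n(\beta\log k)\,e^{-\Lambda^r(z^*)}\lesssim k^{-\beta\mu'}=o(1/k).
\]
Dominated convergence, with $2\gamma^-<\mu'$, now yields
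\[
\int\Big\{\sqrt k\big(f_{1/\sqrt k}^{1/2}-f_0^{1/2}\big)-\tfrac12\zeta_uf_0^{1/2}\Big\}^2w_n\,dz\to0 .
\]
Normalizing the densities replaces $\zeta_u$ by $\zeta_{n,u}=\zeta_u-\int_0^\infty\zeta_uw_ne^{-y}dy$. The law of $X_1^*$ on $(-\infty,t_n]$ and the law of $Y_1^*$ given $X_1^*$ do not depend on $u$. So the root density of one pair is that for $u=0$ multiplied by $1+\frac12k^{-1/2}\zeta_{n,u}\bI_{X_1^*>t_n}$, up to $o(n^{-1/2})$ in $L^2$. The same domination gives Lindeberg's condition for
\[
\Delta_{n,u}=k^{-1/2}\sum_{X_i^*>t_n}\zeta_{n,u}(X_i^*).
\]
Le Cam's expansion (see the proof of \cite[Theorem 7.2]{vdV}) shows that the log-likelihood ratio is $\Delta_{n,u}-\frac12{\rm Var}\,\zeta_u(E)+\oP(1)$, where $E$ is exponential with rate $\mu$. The model is thus locally asymptotically normal, and the convolution theorem \cite[Theorem 3.11.2]{vdVW} applies. The variance of its Gaussian factor is the inverse of
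\[
\min\{{\rm Var}\,\zeta_u(E):u\in{\cal U},\ u_1=1\}.
\]
In the regular case this minimum is $s^{-2}$, by the proof of Lemma \ref{L3}. Otherwise $\zeta_u=y/\gamma$, and it is $(\gamma\mu)^{-2}=s^{-2}$.

Finally, the definition of $\psi_n$ gives ${\rm Cov}(Z_n,\Delta_{n,u})=u_1I_n+o(1)$, and this pair is asymptotically Gaussian by Lindeberg's theorem. The last assertion follows from (\ref{lin}) and Le Cam's third lemma.

\subsection{Proof of Theorem \ref{T4}}

Apply Lemma \ref{LBlemma} to $[t_n,t_n']$, and note that $\delta_n:=\eta_n/q_n\le v_n^{-1/2}$. Define $\pi_n^\circ$ like $\pi_n$, with $F$ in place of $F_n$. Then $\widehat v_n$ has the exact order $v_n$, and the Kolmogorov distance between $\pi_n$ and $\pi_n^\circ$ is $\OP(\delta_n)$. By Lemma \ref{expansion}, $\pi_n^\circ$ is within $O(|A_n|)$ of the measure $\pi_{\tau_n}$ of Lemma \ref{steinlemma}, for some $\tau_n\to1/h_\gamma(1/c_0)$.

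If $\gamma=-1$, Lemma \ref{steinlemma} gives $D_n=\OP(v_n^{-1/2})$, so that $\bP(\gt=-1)\to1$. If $\gamma\ne-1$, the matrix of (\ref{system}) has an invertible limit, and $\gt-\gamma=\OP(v_n^{-1/2})$. This proves the first assertion.

Let $\gamma\neq-1$. Let $(\tau_n^\circ,\gamma_n^\circ)$ solve the system for $\pi_n^\circ$, and let $(c_1,c_2)$ be the second row of its inverse matrix. Then $\gamma_n^\circ=\gamma+O(|A_n|)$. The polynomial
\[
P_n(z)=\sum_{j=1}^2c_j\{\Phi_j(z)-(\tau_n^\circ+\gamma_n^\circ z)\Phi_j'(z)\}
\]
satisfies $\pi_n^\circ(P_n)=0$ and $\gt-\gamma_n^\circ=\pi_n(P_n)+\oP(\delta_n)$. By Lemma \ref{LBlemma}(c), with $z_i=(X_i^*-t_n)/(t_n'-t_n)$,
\[
\gt-\gamma_n^\circ=\frac p{n(F(t_n')-F(t_n))}\sum_{i=1}^n\frac{P_n(z_i)\,\bI_{0<z_i\le1}}{\Gb(X_i^*)}+\oP(\delta_n).
\]
The main term is a sum of centred i.i.d. variables, with variance
\[
s_n^2=\frac p{n(F(t_n')-F(t_n))^2}\int_{t_n}^{t_n'}P_n^2\,\frac{dF}{\Gb}\lesssim\delta_n^2 .
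\]
By Lemma \ref{steinlemma}, $P_n$ converges, and $P_n(1)\to(\tau+\gamma)(M_0-M_1)/(M_0M_2-M_1^2)>0$, where $\tau=\lim\tau_n$. So $P_n$ is bounded below on a fixed neighbourhood of $1$, whose $\pi_n^\circ$-mass is bounded below. As $1/\Gb$ is non-decreasing, this gives $s_n\gtrsim\delta_n$. Each summand is $O(1/v_n)$, and (\ref{Lind}) says that $v_n\delta_n\to\infty$. Lindeberg's theorem concludes the proof.

\subsection{Proof of Corollary \ref{C1}}

For $\gamma>0$, the proof of (\ref{lin}) uses (\ref{SO}) only through expansion (\ref{E}) and the polynomial growth of $K$ and $K'$. By \cite[Theorem B.2.18]{dHF} applied to $l_F$, the convergence assumed in the corollary holds with error $o(x^\delta)$, uniformly in $x\ge e^{-\gamma}$, for every $\delta>0$. Hence (\ref{E}) holds with $b_n=t_n$, $a_n=\gamma t_n$ and $K(y)=h_{\rho_1}(e^{\gamma y})$.

Now $\sigma_n=\gamma T$, and the Taylor expansion (\ref{taylor}) is made along the curve $\xi\mapsto(\xi,\xi T)$, whose score is $\xi^{-2}\log(x/T)$. We obtain (\ref{lin}) with $\varphi=y/\gamma$ and $\chi=0$. By Lemma \ref{L1}(b), with $E$ exponential of rate $\mu$,
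\[
I_n\to(\gamma\mu)^{-2},\qquad m_n\to\gamma\mu^2\,{\rm Cov}\big(E,(K-K')(E)\big)=\frac{\gamma^2\mu^2(1-\gamma\rho_1)}{(\mu-\gamma\rho_1)^2}.
\]

\subsection{Proof of Lemma \ref{L1}}

The definition of $\alpha$ gives $d\log\Fs=\alpha^{-1}d\log\Fb$. Hence, for $x,x'$ near $x_F$,
\begin{equation}\label{power}
\Fs(x)/\Fs(x')=\big(\Fb(x)/\Fb(x')\big)^{\bar\mu},
\end{equation}
where $\bar\mu\in[1,1/\alpha_0]$ is an average of $1/\alpha$ between $x$ and $x'$. Taking $(x,x')=(t_n'',t_n)$ gives the bounds on $L_n$. Taking $x=t_n$ and $x'$ fixed gives $q_n\lesssim(k/n)^{\alpha_0}=\eps$. This proves (a). Lemma \ref{expansion} then applies on $J_n$, so that
\begin{equation}\label{rough}
S_n(y)=e^{-y}\{1+O(k^{-1/2}e^{y/4})\}\qquad\text{on }J_n .
\end{equation}

Since $\Gb=p\Fs/(\alpha\Fb)$, (\ref{power}) with $x'=t_n$ gives $w_n(y)=S_n(y)^{\bar\mu-1}/\alpha(x_n(y))$. The pointwise statements of (b) follow. By (\ref{ipp}) and (\ref{rough}), the measures $\bE N_n=-w_ndS_n$ and $w_ne^{-y}dy$ differ by $O(k^{-1/2})$ on intervals. Also $\bE N_n([0,L_n])\to1$ by (\ref{power}). This completes (b). Together with Lemma \ref{known}(a) and $\bE N_n(J_n)\lesssim1$, it also gives (d).

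For (c), the uniform order statistics satisfy $n\Fs(X^*_{n-j,n})/j=1+\OP(j^{-1/2})$. By (\ref{power}),
\[
\log\frac{q_n}{\Fb(T)}=\OP(k^{-1/2}),\qquad\log\frac{q_n}{\Fb(T'')}=L_n+\eps,
\]
and $\log(q_n/\Fb(T'))$ lies between $\alpha_0\log2$ and $\log2$, up to $\oP(1)$. We conclude by (\ref{rough}).

\subsection{Proof of Lemma \ref{L2}}

Apply Lemma \ref{LBlemma} to $[x_n(-1),x_n(1)]$. On this interval $n\Gb$ has the exact order $k/q_n$, so $\eta_n\lesssim q_n/\sqrt k$. Since $F_n(x|T')=F_n(x|x_n(1))/F_n(T'|x_n(1))$, we get
\begin{equation}\label{LBloc}
\sup_{T\le x\le T'}\big|F_n(x|T')-F(x)/F(T')\big|=\OP(q_n/\sqrt k),
\end{equation}
and $\widehat v_n$ has the exact order $k$. By (\ref{rough}) and (\ref{LBloc}), $\pi_n$ is within Kolmogorov distance $\OP(k^{-1/2})$ of the measure $\pi_\tau$ of Lemma \ref{steinlemma}, where
\[
\tau=\sigma_n/(T'-T)=1/h_\gamma(e^{y_1-y_0}).
\]
By Lemma \ref{L1}(c), $\tau$ stays in a compact subset of $\{\tau>0,\ \tau+\gamma>0\}$. If $\gamma\ne-1$, Lemma \ref{steinlemma} shows that $|D_n|$ is bounded away from $0$, and that the solution of (\ref{system}) is $(\tau,\gamma)+\OP(k^{-1/2})$.

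If $\gamma=-1$, then $D_n=\OP(k^{-1/2})$, so $\tht=(-1,X^*_{n,n}-T)$, whereas $\sigma_n=a_n+b_n-T$. Lemma \ref{known}(b) gives
\[
U(e^y/q_n)=b_n+a_n\{1-e^{-y}+O(k^{-1/2})\}\qquad\text{uniformly in }y\ge0 .
\]
Since $n\Fs(X^*_{n,n})=\OP(1)$, (\ref{power}) yields $\Fb(X^*_{n,n})/q_n=\OP(k^{-\alpha_0})$. Thus $U(k^{\alpha_0/2}/q_n)\le X^*_{n,n}\le U(\infty)$, and $X^*_{n,n}=b_n+a_n(1+\eps)$, as required.

\subsection{Proof of Lemma \ref{L3}}

By Lemma \ref{L1}(b), the density of $\nu_n$ is bounded below on $[0,1]$ and is $\lesssim e^{-y}$. The functions under consideration are linearly independent on $[0,1]$, so the least eigenvalue of their Gram matrix is bounded below. This gives $I_n\gtrsim1$. Since $\varphi$ differs from a polynomial by a multiple of $\chi$, we also have $I_n\lesssim1$, and the coefficients of $\psi_n$ are bounded. The Cauchy--Schwarz inequality bounds $m_n$.

Now assume (\ref{Tlim}), and let $E$ be exponential with rate $\mu$.

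\emph{Regular case.} Since $\mu+2\gamma>0$, dominated convergence shows that the Gram matrices converge. Let $\psi$ be the residual of $\varphi$ on $(1,\chi)$ under the law of $E$. Then $I_n\to I=\bE\psi^2(E)$ and $I_nm_n\to\bE[\psi(K-K')(E)]$.

Suppose first that $\gamma$, $\rho$ and $\gamma+\rho$ are non-zero. Then $\psi(y)=y/\gamma+c_1+c_2e^{-\gamma y}$ for some real $c_1,c_2$, and
\[
\bE[\psi(E)e^{-rE}]=\frac\mu{\gamma(\mu+r)^2}+\frac{\mu c_1}{\mu+r}+\frac{\mu c_2}{\kappa+r}=\frac{r(r-\gamma)}{\kappa(\mu+r)^2(\kappa+r)}.
\]
Indeed, the numerator over the common denominator is quadratic and vanishes at $r=0$ and $r=\gamma$ by orthogonality, and the double pole fixes the constant. Differentiating at $0$ gives $I=\bE[E\psi(E)]/\gamma=(\mu\kappa)^{-2}$. Since $K-K'=(1-\rho)e^{\rho y}/(\rho(\gamma+\rho))$, the value at $r=-\rho$ gives $m_n\to m$.

The remaining parameter values follow by continuity. To see this, note that $K$ differs from $e^{-\gamma y}\int_1^{e^y}x^{\gamma-1}h_\rho(x)dx$, which is continuous in $(\gamma,\rho)$, by an element of ${\rm span}(1,\chi)$. This space is stable under differentiation and orthogonal to $\psi$.

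\emph{Other cases.} We claim that $\psi_n-(y-1/\mu)/\gamma$ tends to $0$ in $L^2(\nu_n)$. This is clear if $\gamma=-1$, where $\chi=0$ and $\varphi=y/\gamma$. Otherwise $2|\gamma|\ge\mu$, and $\psi_n$ is the residual of $y/\gamma$ on $1$ and
\[
\phi_n(y)=e^{|\gamma|y}\big/\nu_n(e^{2|\gamma|y})^{1/2}.
\]
By Fatou's lemma the denominator tends to infinity. So $\phi_n$ has norm $1$ and tends to $0$ locally uniformly. The Cauchy--Schwarz inequality outside a large compact set then gives $\nu_n((1+y)\phi_n)\to0$, which proves the claim.

Consequently $I_n\to(\gamma\mu)^{-2}$ and $m_n\to\gamma\mu^2{\rm Cov}(E,(K-K')(E))$. For $\rho=0$ this limit is $1=m$. For $\rho<0$ it equals $m$ because ${\rm Cov}(E,e^{\rho E})=\rho/(\mu-\rho)^2$.

\subsection{Proof of Lemma \ref{L4}}

By Lemma \ref{L1}, $n\Gb(x_n(L_n+1))\gtrsim k/(q_n\log^ck)$ and $q_n=\eps$. Lemma \ref{LBlemma}, applied to $x_n(J_n)$, therefore shows that on $(T,T'']$
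\begin{equation}\label{weight}
C_n/F_n(\cdot|T'')\quad\text{is proportional to}\quad w_n\,(1+k^{-1/2}\eps).
\end{equation}

Next, write
\[
\Lambda_\theta(x_n(y))=\int_0^{h_\gamma(e^{y-y_0})}\frac{dz}{\sigma/\sigma_n+\xi z}.
\]
For $y\in J_n$, on the range of integration, $|z|$ and $(1+\gamma z)^{\pm1}$ are $O(\log^ck)$. So, whenever $(\xi,\log\sigma)$ is within $\eps$ of $(\gamma,\log\sigma_n)$, the function $\ell_\theta$ is well defined on $J_n$, and its partial derivatives of order at most $3$ in $(\xi,\log\sigma,y)$ are $O(\log^ck)$. With Lemmas \ref{L1}(c) and \ref{L2}, we obtain on $J_n$
\begin{gather}
\|\varphi_\tht-\varphi\|_V+\|\chi_\tht-\chi\|_V=\eps,\label{scores}\\
\ell_{\theta_n}-\ell_\tht=-(\gt-\gamma)\varphi_\tht-\log(\st/\sigma_n)\,\chi_\tht+k^{-1/2}\eps=\OP(k^{-1/2}\log^ck).\label{taylor}
\end{gather}
For $\gamma\ne-1$, (\ref{taylor}) is Taylor's formula. For $\gamma=-1$ it is trivial, because $\ell_{\theta_n}$, $\ell_\tht$, $\gt-\gamma$ and $\chi_\tht$ all vanish.

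Let $\nu$ be the probability on $(y_0,y_2]$ proportional to $w_ne^{-y}dy$. Since $e^{\ell_{\theta_n}}dx$ is proportional to $e^{-y}dy$, (\ref{weight}) and (\ref{taylor}) give
\begin{equation}\label{ratio}
\frac{d\nu}{d\widehat\nu_n}=c_n\big\{1-(\gt-\gamma)\varphi_\tht-\log(\st/\sigma_n)\chi_\tht+k^{-1/2}\eps\big\},
\end{equation}
where $c_n=1+\eps$ does not depend on $y$. In particular, by Lemma \ref{L1}(c), $\widehat\nu_n$ and $\nu_n$ are at total variation distance $\eps$. By (\ref{scores}), the Gram matrices defining $\widehat\psi_n$ and $\psi_n$ differ by $\eps$, and their entries are $O(\log^ck)$. Lemma \ref{L3} then gives
\[
\|\widehat\psi_n-\psi_n\|_V=\eps\qquad\text{and}\qquad\widehat I_n=I_n+\eps .
\]

Integrate (\ref{ratio}) against $\widehat\psi_n\,d\widehat\nu_n$. As $\widehat\psi_n$ is orthogonal to $1$ and $\chi_\tht$,
\begin{equation}\label{cancel}
\nu(\widehat\psi_n)=-(\gt-\gamma)\widehat I_n+k^{-1/2}\eps .
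\end{equation}
On the other hand, $N_n((y_0,y_2])=(k-k')/k$, so that exactly
\[
\frac1{k-k'}\sum_{T<X_i^*\le T''}\widehat\psi_n(X_i^*)=\nu(\widehat\psi_n)+\frac k{k-k'}\int_{(y_0,y_2]}\big(\widehat\psi_n-\nu(\widehat\psi_n)\big)\,d\Gamma_n .
\]
By (\ref{ipp}) and Lemma \ref{L1}(d), the last integrand can be replaced by $\psi_n$ at a cost $k^{-1/2}\eps$. Inserting this and (\ref{cancel}) in (\ref{defgam}) proves the lemma.

\subsection{Proof of Lemma \ref{L5}}

By Lemma \ref{expansion}, $S_n=e^{-y}(1+A_nK)+R_n$, with $R_n(y)=o(k^{-1/2})e^{-3y/4}$ uniformly on $J_n$. Thus
\[
\Gamma_n=(N_n-\bE N_n)+A_n(K-K')w_ne^{-y}dy-w_n\,dR_n ,
\]
and we treat these three terms in turn. Note that $\|\psi_n\|_V=O(\log^ck)$ on $J_n$.

\emph{First term.} For some $\delta\in(0,1/2)$, $y_0$ and $y_2$ lie within $k^{-\delta}$ of $0$ and $L_n$. By (\ref{rough}), these two deterministic neighbourhoods have $\bE N_n$-mass $O(k^{-\delta})$. By Lemma \ref{known}(a), $\sqrt k(N_n-\bE N_n)$ is $\OP(k^{-\delta/2})$ uniformly over their subintervals. So, by (\ref{ipp}), the first term contributes $Z_n+\eps$.

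The variable $Z_n$ is a sum of $n$ centred i.i.d. terms which are $O(k^{-1/2}\log^ck)$. By (\ref{ipp}) and (\ref{rough}), its variance is
\[
-\int_0^{L_n}\psi_n^2w_n\,dS_n-\frac kn\Big(\int_0^{L_n}\psi_nw_n\,dS_n\Big)^2=I_n+o(1).
\]
Lindeberg's theorem gives its asymptotic normality.

\emph{Second term.} By Lemma \ref{L1}(b,c), it contributes $\sqrt kA_nI_nm_n+\oP(1)$.

\emph{Third term.} We claim that, for all integers $j\in J_n$,
\begin{equation}\label{block}
\sup_{[j,j+1]}(|\psi_n|+|\psi_n'|)\lesssim w_n(j)^{-1/2}e^{j/2}.
\end{equation}
This is clear if $\gamma\ge0$, where the left side is $\lesssim1+j^2$, and also if $j\le1$. If $\gamma<0$, then $\psi_n$ is the sum of an affine function with bounded coefficients and of a term $c_n'e^{|\gamma|y}$. Since $I_n\lesssim1$, this term is bounded in $L^2(\nu_n)$. For $j\ge2$, restrict the corresponding integral to $[j-2,j-1]\subset[0,L_n]$. Monotonicity of $w_n$ gives $c_n'^2e^{2|\gamma|j}w_n(j)e^{-j}\lesssim1$, which proves (\ref{block}).

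It follows that $\|\psi_nw_n\|_V\lesssim e^{j/2}$ on $[j,j+1]\cap J_n$. Applying (\ref{ipp}) on each of these intervals,
\[
\sqrt k\,\Big|\int_{(y_0,y_2]}\psi_nw_n\,dR_n\Big|\le o(1)\sum_{j\ge-1}e^{j/2-3j/4}\to0 .
\]

\section{Appendix}

Lemma \ref{known} restates published results. Part (a) is the maximal inequality for Vapnik--Chervonenkis classes \cite[Theorems 2.6.7 and 2.14.1]{vdVW}. Part (b) is the inequality of Drees \cite{D98}; see \cite[Theorem 2.3.6 and Corollary 2.3.7]{dHF}. None of the lemmas of this appendix uses (\ref{T}).

\begin{lem}\label{known}
(a) Let $W_1,\dots,W_n$ be i.i.d. pairs and $f$ a measurable function. With $B$ ranging over products of two intervals, and a universal constant $c$,
\[
\bE\sup_B\Big|\frac1n\sum_{i=1}^n(f\bI_B)(W_i)-\bE(f\bI_B)(W_1)\Big|\le c\,\big(\bE f^2(W_1)/n\big)^{1/2}.
\]
(b) Assume (\ref{SO}), and let $q_n\to0$ and $A_n=A(1/q_n)$. There exist $a_n\sim a(1/q_n)$ and $b_n$ such that, for every $\delta>0$ and uniformly in $y\ge-2$,
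\[
\frac{U(e^y/q_n)-b_n}{a_n}=h_\gamma(e^y)+A_ne^{\gamma y}\big\{K(y)+o(e^{(\rho+\delta)y})\big\},
\]
where
\[
K(y)=\begin{cases}e^{\rho y}/(\rho(\gamma+\rho))&\text{if }\rho<0,\ \gamma+\rho\ne0,\\ ye^{\rho y}/\rho&\text{if }\rho<0,\ \gamma+\rho=0,\\ y/\gamma&\text{if }\rho=0\ne\gamma,\\ y^2/2&\text{if }\rho=0=\gamma.\end{cases}
\]
\end{lem}

\begin{lem}\label{expansion}
In the setting of Lemma \ref{known}(b), let $L\ge1$, possibly depending on $n$, satisfy $e^LA_n\to0$. Then, uniformly in $y\in[-1,L]$,
\begin{equation}\label{E}
S_n(y)=\Fb(x_n(y))/q_n=e^{-y}\big\{1+A_n\big(K(y)+o(e^{y/4})\big)\big\}.
\end{equation}
\end{lem}
\emph{Proof.} The case $A\equiv0$ is immediate. Otherwise put $V_n(y)=x_n^{-1}(U(e^y/q_n))$. Continuity of $F$ gives $S_n(V_n(y))=e^{-y}$. By Lemma \ref{known}(b), uniformly on $[-2,L+1]$,
\[
V_n(y)=y+\gamma^{-1}\log\{1+\gamma A_n(K(y)+o(e^{y/4}))\}=y+A_n(K(y)+o(e^{y/4})).
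\]
Fix $\epsilon>0$ and put $y_\pm=y-A_nK(y)\pm\epsilon|A_n|e^{y/4}$. Since $|K|+|K'|\lesssim1+y^2$, for large $n$ we have $V_n(y_-)\le y\le V_n(y_+)$ for all $y\in[-1,L]$. Hence $e^{-y_+}\le S_n(y)\le e^{-y_-}$, and (\ref{E}) follows. \hfill$\square$

\begin{lem}\label{LBlemma}
Let $t<t'<x_F$ be deterministic and depend on $n$, with $\Fb(t)\to0$ and $n\Gb(t')\to\infty$. Put $\eta_n^2=n^{-1}\int_t^{t'}dF/\Gb$. Then:

(a) $\sup_{[t,t']}|C_n/C-1|=\OP\big((n\Gb(t'))^{-1/2}\big)$;

(b) $\sup_{x\in[t,t']}|F_n(x|t')-F(x)/F(t')|=\OP(\eta_n)$;

(c) on $(t,t']$, the measures $F(t')\,dF_n(\cdot|t')$ and $\frac pn\sum_i\delta_{X_i^*}/\Gb(X_i^*)$ differ by $\oP(\eta_n)$ in total variation.
\end{lem}
\emph{Proof.} For $j\ge0$, consider the $x\in[t,t']$ such that $2^j\le\Gb(x)/\Gb(t')<2^{j+1}$. The union of the corresponding events $\{Y_1^*\ge x\}$ has probability at most $2^{j+1}\Gb(t')/p$, and $C(x)\gtrsim2^j\Gb(t')$. By Lemma \ref{known}(a), the supremum of $|C_n/C-1|$ over these $x$ has expectation $\lesssim(2^jn\Gb(t'))^{-1/2}$. Summing over $j$ proves (a).

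Given $X_i^*=x$, the variable $nC_n(x)-1$ is binomial with parameters $n-1$ and $C(x)$. Also $dF^*=C\,dF/F$. Hence
\[
\Sigma_n=\sum_{t<X_i^*\le t'}\frac{1+|nC_n(X_i^*)-nC(X_i^*)|}{(nC(X_i^*))^2}
\]
satisfies $\bE\Sigma_n\lesssim\int_t^{t'}(n\Gb)^{-1/2}dF\le\Fb(t)^{1/2}\eta_n=o(\eta_n)$. By (a), $nC_n\ge nC/2\ge2$ on $[t,t']$. So, when $1/(nC_n(X_i^*))$ or $-\log\{1-1/(nC_n(X_i^*))\}$ is replaced by $1/(nC(X_i^*))$, the absolute errors add up to at most $c\Sigma_n$. In particular, uniformly in $x$,
\[
-\log F_n(x|t')=\sum_{x<X_i^*\le t'}\frac1{nC(X_i^*)}+\oP(\eta_n).
\]
The sum has mean $\log(F(t')/F(x))$, and it deviates from this mean by $\OP(\eta_n)$ uniformly, by Lemma \ref{known}(a). This proves (b).

The jump of $F_n(\cdot|t')$ at $X_i^*$ is $F_n(X_i^*|t')/(nC_n(X_i^*))$, and $p/\Gb=F/C$. By (b), the distance in (c) is therefore at most
\[
c\Sigma_n+\OP(\eta_n)\sum_{t<X_i^*\le t'}\frac1{nC(X_i^*)}=\oP(\eta_n)+\OP(\eta_n\Fb(t)),
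\]
which proves (c). \hfill$\square$

\begin{lem}\label{steinlemma}
Let $\tau>0$ and $\tau+\gamma>0$. Let $\pi_\tau$ be the probability on $[0,1]$ with density proportional to $(1+\gamma z/\tau)^{-1-1/\gamma}$, and put $M_i=\pi_\tau\big(z^{i+1}(1-z)/(\tau+\gamma z)\big)$. Then, for $j=1,2$,
\[
\pi_\tau(\Phi_j')=(1+\gamma)M_{j-1},\qquad\pi_\tau(z\Phi_j')=M_j-\tau M_{j-1}.
\]
With $\pi_\tau$ in place of $\pi_n$, the system (\ref{system}) is solved by $(\tau,\gamma)$. Its determinant is $(1+\gamma)(M_0M_2-M_1^2)$, and $M_0M_2>M_1^2$.
\end{lem}
\emph{Proof.} The logarithmic derivative of the density is $-(1+\gamma)/(\tau+\gamma z)$, and $\Phi_j(0)=\Phi_j(1)=0$. Integration by parts gives the two formulas, and hence the determinant. Since $\pi_\tau(\Phi_j)=\tau M_{j-1}+\gamma M_j$, the pair $(\tau,\gamma)$ solves the system. The last inequality is the strict Cauchy--Schwarz inequality. \hfill$\square$

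\end{document}
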